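# Counting Beyond the Welch Bound: One Hidden Layer Cancels Token Interference on Balanced Sequences

Claude

*Autonomous unpublished manuscript*

## Abstract

A transformer block with input-independent token mixing can count tokens by keeping an inventory, with one hidden neuron for each of the $T$ symbols of the alphabet. Behrens, Biggio and Zdeborová compress the embeddings of this solution using the Welch bound, but the saving disappears once the sequence length $L$ exceeds $\sqrt T$. We show that their bound is necessary, up to one dimension, whenever the active neurons depend only on the token being counted. We then pass it in the same one-layer architecture. For $T^{1/3}\le L\le T$, embedding dimension and hidden width $\lambda^{2/3}LT^{1/3+o(1)}$ suffice to count exactly on every sequence whose largest count is at most $\lambda$ times its mean count. For $\lambda=T^{o(1)}$, the size at $L=\sqrt T$ drops from order $T$ to $T^{5/6+o(1)}$, and polynomial savings persist up to $L=T^{2/3-\varepsilon}$. The general construction uses exact arithmetic, while for bounded counts $O(\log T)$-bit weights suffice. Whether the bound can be passed on all sequences remains open.

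## 1 Introduction

A transformer block mixes tokens and then applies a feed-forward layer at each position. When the mixing does not depend on the input, it can only add embeddings, and all comparisons are left to the feed-forward layer. Behrens et al. (2025) study this division of work on the histogram task, in which each position must report how often its token occurs. Dot-product mixing solves the task with one hidden neuron. Their solutions for linear mixing use $p=T$ neurons, a strategy they call *inventory-based counting*.

They also ask how far the embedding dimension $d$ can be reduced. Put

$$\mathcal W(T,q)=\frac{Tq^2}{T-1+q^2}\ \ge\ \tfrac12\min(T,q^2).$$

If embeddings attaining the Welch (1974) bound exist, their Proposition 4.4 gives $d=\lceil\mathcal W(T,2L-3)\rceil$, still with $p=T$. The same quadratic dependence on $L$ governs linear probes of features in superposition and error-free Bloom filters. This suggests that a single block needs size of order $T$ as soon as sequences may contain $\sqrt T$ different tokens.

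In this work, we show that it does not, provided the counts are not too uneven. One hidden layer can measure the interference from other tokens and subtract it. Our contributions, all for one-layer linear mixing, are the following.

- We prove that the Welch-type bound is necessary for *query-gated* models, in which the token being counted determines the active neurons. This holds even on sequences with only two distinct tokens.
- We construct models of size $\lambda^{2/3}LT^{1/3+o(1)}$, for $T^{1/3}\le L\le T$, that are exact on all sequences whose largest count is at most $\lambda$ times the mean. For fixed $\lambda\ge2$ and $L=T^\alpha$ with $1/3<\alpha<2/3$, they are polynomially smaller than every query-gated model.
- We show that for bounded counts the gain survives at logarithmic precision. We also show that for $L\le T^{1-\varepsilon}$ every model needs width $\Omega_\varepsilon(L)$, even when counts are at most two.

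## 2 Background and Notation

**Architecture.** We use the one-layer model of Behrens et al. An input is $\mathbf x\in\mathcal T^L$, where $|\mathcal T|=T\ge L$. Each token $s$ has an embedding $e_s\in\mathbb R^d$. There are no positional embeddings.

**Token Mixing.** The mixed token at position $\ell$ is

$$\bar x'_\ell=e_{x_\ell}+\sum_{j=1}^LA_{\ell j}\,e_{x_j}.$$

In the model `lin`, $A$ is an arbitrary constant matrix. In `lin+sftm`, it is the row-wise softmax of a constant matrix. Lower bounds for `lin` therefore cover both.

**Feature Transformation.** The logits of the counts $1,\dots,L$ are $\mathrm{ReLU}(\bar x'_\ell W_1+b_1)W_2+b_2$, with $p$ hidden neurons. Arithmetic is exact.

## 3 Setup

**Task and Sequences.** Let $n_s$ be the number of occurrences of $s$ in $\mathbf x$. At position $\ell$ we call $t=x_\ell$ the *query*. A model is *correct* on $\mathbf x$ if, at every position, the logit of $n_t$ is strictly the largest.

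If $\mathbf x$ contains $K$ distinct tokens, their mean count is $L/K$. We call $\mathbf x$ *$\lambda$-balanced* if

$$\max_s n_s\le\lambda L/K .$$

This includes every sequence with counts at most $\lambda$, and every sequence with at most $\lambda$ distinct tokens. Sequences in which all occurring tokens are equally frequent are $1$-balanced. Our guarantees are worst-case: one set of weights handles all $\lambda$-balanced sequences.

**Query-gated Models.** A model is *query-gated* on a set of sequences if the following holds for each position, query and hidden neuron. The pre-activation is either nonnegative on all those sequences that have this query at this position, or nonpositive on all of them. The linear-mixing constructions of Behrens et al. are query-gated, since only the neuron of the query is active.

## 4 Size Regimes in Counting

The table summarizes the results for $L=T^\alpha$ and $\lambda$-balanced sequences with fixed $\lambda\ge2$. Factors $T^{o(1)}$ are omitted.

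| | $1/3<\alpha\le1/2$ | $1/2\le\alpha<2/3$ |
|---|---|---|
| Behrens et al., if the Welch bound is attained | $p=T,\ d=T^{2\alpha}$ | $p=d=T$ |
| Necessary for query-gated models | $p,d\ge T^{2\alpha}$ | $p,d\ge T$ |
| **Constructed here** | $p=d=T^{\alpha+1/3}$ | $p=d=T^{\alpha+1/3}$ |
| Necessary for all `lin` models | $p\ge T^\alpha$ | $p\ge T^\alpha$ |

### 4.1 Query-gated models: The Welch bound is necessary

**Proposition 4.1 (Limit of query gating).** *Let $L\ge4$.*

*(a) If a `lin` model is correct and query-gated on the sequences with at most two distinct tokens, then $\min(d,p)\ge\mathcal W(T,2L-3)-1$.*

*(b) Suppose that $T\ge2L$ and that the off-diagonal entries of $A$ are equal. If the model is correct and query-gated on the sequences with counts at most two, then $\min(d,p)\ge\mathcal W(T,L-3)-1$.*

We prove this in App. B.1. Once the active neurons are fixed, the logits are linear in the other tokens, and correctness produces a low-rank matrix close to the identity. By part (a), no choice of embeddings, mixing or readout lets a query-gated model improve on the dimension of Behrens et al. by more than one. Part (b) shows that the obstruction remains when all counts are small.

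### 4.2 $T^{1/3}<L<T^{2/3}$: The hidden layer cancels interference

**Theorem 4.2 (Counting by interference cancellation).** *Let $T$ be sufficiently large, $T^{1/3}\le L\le T$ and $1\le\lambda\le L$. For both `lin` and `lin+sftm` there is a configuration of weights with*

$$d=p\le\lambda^{2/3}\,L\,T^{1/3+o(1)}$$

*that is correct on every $\lambda$-balanced sequence. The $o(1)$ term depends only on $T$, and the off-diagonal entries of $A$ are equal.*

At $L=\sqrt T$ this gives a polynomial saving for all $\lambda\le L^{1/2-\varepsilon}$. The proof is in App. A. Here we describe the idea for $\lambda=O(1)$, ignoring factors $T^{o(1)}$.

**A coarse inventory.** Hash the alphabet into buckets in $m$ independent ways, with one neuron per bucket. Averaging the buckets of the query gives

$$n_t+\frac1m\sum_{s\ne t}\kappa(t,s)\,n_s,$$

where $\kappa(t,s)$ is the number of buckets shared by $s$ and $t$. We take $m\ll L$, so the error can be large. However, it comes from a short list of tokens that depends only on $t$. With $mT/L$ buckets per hash function, the list has about $L$ entries.

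**Reading the interfering tokens.** A second family of about $k$ hash functions has slightly more than $L$ buckets each, so most of these buckets hold few of the occurring tokens. We show that $T^{o(1)}$ neurons can read the count of any chosen token in such a bucket *exactly*. The query chooses that token by shifting thresholds through the residual connection. The same neurons therefore serve different purposes for different queries. Each interfering count is read from $k$ buckets, and the average is subtracted.

**Spreading the failures.** A read may fail when its bucket is crowded. Only about $L$ incidences between occurring tokens and buckets can be crowded, and each read has weight $1/(mk)$. So $mk\approx L$ suffices. The two families cost $m^2T/L$ and $kL$ neurons, and these balance at $k=T^{1/3}$.

Reading $n_t$ directly from the second family would not work, because about $k$ other tokens can crowd all buckets of $t$. The indirect route spreads the answer over so many buckets that no balanced sequence can corrupt enough of them. Neither family uses the output of the other, so both fit in one hidden layer.

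The readers in Theorem 4.2 have exponentially large weights. For bounded counts this can be avoided.

**Proposition 4.3 (Logarithmic precision).** *Fix an integer $C\ge2$ and $\varepsilon>0$. For sufficiently large $T$ and $T^{1/3}\le L\le T$, there is a `lin` model with $d=p\le LT^{1/3+\varepsilon}$ that is correct on every sequence with counts at most $C$. Its weights are rationals with $O_{C,\varepsilon}(\log T)$ bits, and all entries of $A$ are equal.*

We prove this in App. A.6. For $C=2$ the task and the mixing are those of Proposition 4.1(b), so the separation does not rest on unbounded precision.

### 4.3 $p\ll L$: The hidden layer is too narrow

**Proposition 4.4 (Width at any precision).** *Let $L\ge2$. Every `lin` model that is correct on the sequences with counts at most two satisfies*

$$p\ \ge\ \frac{(L-1)\log\big(T/(L-1)\big)}{2\log(T+1)}.$$

The proof, in App. B.2, counts sign patterns. For fixed $\lambda\ge2$ and $T^{1/3}\le L\le T^{1-\varepsilon}$, the optimal width thus lies between $\Omega_\varepsilon(L)$ and $LT^{1/3+o(1)}$.

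## 5 Related Work

**Counting in Transformers.** The architecture, the inventory construction and the use of the Welch bound for this task are from Behrens et al. (2025). Yehudai et al. (2024) also apply the Welch bound, to show that their histogram construction fails for non-orthogonal embeddings. Our coarse inventory applies the construction of Behrens et al. to buckets, as in the sketch of Cormode and Muthukrishnan (2005).

**Superposition and Linear Readout.** With an unrestricted decoder, compressed sensing recovers $L$ active features among $T$ from $O(L\log(T/L))$ dimensions (Candès and Tao, 2006). Garg et al. (2026) show that linear probes need dimension nearly quadratic in $L$. Their main lower bound is stated for $T\gtrsim L^3$. Proposition 4.1 is a bound of the same kind that covers the smaller alphabets considered here, and it uses the standard trace bound on rank (see Alon, 2003). Ivanitskiy et al. (2026) analyze support recovery with one ReLU per feature. In Theorem 4.2, one hidden layer of width $d$ serves all $T$ queries. Proposition 4.4 is a routine use of sign-pattern counting, as in Goldberg and Jerrum (1995).

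**Hashing and Decoding.** A Bloom filter with no errors on sets of size $L$ is a cover-free family, and needs $\Omega(\min(T,L^2))$ cells (see D'yachkov and Rykov, 1982). Subtracting decoded items from shared counters is the principle of iterative decoders (Lu et al., 2008; Goodrich and Mitzenmacher, 2011). Those decoders work in successive rounds, which one hidden layer cannot do. Our reader borrows two classical devices. One is to distinguish a few keys by their first differing bits (Fredman and Willard, 1993). The other is to use lexicographic orders with flipped coordinates (Spencer, 1971). We combine them with polynomial interpolation to obtain an exact one-layer identity.

## 6 Discussion & Conclusion

**Limitations.** Theorem 4.2 gives no saving when sequences may contain both a very frequent token and very many rare ones. In particular, it does not improve the Welch-type bound for the task on all of $\mathcal T^L$. The factor $T^{o(1)}$ is large, so there is no gain at the alphabet sizes in the experiments of Behrens et al. We make no claim that training finds these weights. The upper and lower bounds on the width differ by $T^{1/3+o(1)}$.

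**Summary.** The Welch bound limits query-gated models with linear mixing. On balanced sequences with $T^{1/3+\varepsilon}\le L\le T^{2/3-\varepsilon}$, the same architecture does polynomially better, in both embedding dimension and width, by letting the other tokens switch neurons on and off.

**Future Directions.** For fixed $\lambda\ge2$, width $T^{1-o(1)}$ becomes necessary at some length between $T^{2/3-o(1)}$ and $T$. Locating this length is open. It is also open whether the task on all sequences requires width $\min(T,L^2)^{1-o(1)}$.

## A Explicit Constructions for Interference Cancellation

### A.1 Overview

We first describe the functions that the block can implement (A.2) and build a reader from them (A.3). We then choose the hash functions (A.4) and assemble the model (A.5).

Identify the tokens with distinct strings in $\{0,1\}^b$, where $b=\lceil\log_2T\rceil$. For an integer parameter $r\ge1$, put

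$$\tau=\lceil6\log_2T\rceil,\qquad V=\sum_{i=0}^r\binom bi\le(b+1)^r .$$

For $E\subseteq\mathcal T$ and $\varphi:\mathcal T\to\mathbb R$, write $n(E)=\sum_{s\in E}n_s$ and $\langle\varphi,n\rangle=\sum_s\varphi(s)n_s$. The counts include the query position.

### A.2 From gated terms to weights

The *bucket term* of $E\subseteq\mathcal T$ is $\mathbf 1[t\in E]\,n(E)$. A *gated term on $E$* is a function

$$\mathbf 1[t\notin E]\cdot\mathbf 1\big[\langle\varphi,n\rangle\le\theta(t)\big]\cdot\big(\langle f,n\rangle+f_0\big).$$

Here $\varphi,f,\theta:\mathcal T\to\mathbb Z$ and $f_0\in\mathbb Z$. We require that $\varphi$ and $f$ vanish outside $E$ and that $\varphi\ge1$ on $E$. The threshold function $\theta$ is arbitrary. Setting $\theta(t)=-1$ switches the term off for the query $t$.

**Lemma A.1.** *Let $\nu(t,n)$ be a linear combination of $p_1$ bucket terms and $p_2$ gated terms, with coefficients in $[-1,1]$. For both `lin` and `lin+sftm` there is a model with $d=p=p_1+2p_2$, and with equal off-diagonal entries in $A$, that outputs $n_t$ whenever $|\nu(t,n)-n_t|\le1/4$.*

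*Proof.* Let $H>L$, to be fixed below. Given functions $w_1,\dots,w_p:\mathcal T\to\mathbb R$, set $e_s=(w_1(s),\dots,w_p(s))$.

For `lin`, take $A=H^{-1}\mathbf 1\mathbf 1^\top$ and $W_1=HI$. For `lin+sftm`, take

$$a=\frac2{H+L},\qquad A=(1-La)I+a\mathbf 1\mathbf 1^\top,\qquad W_1=I/a.$$

This $A$ is positive and row-stochastic, so it is the softmax of its entrywise logarithm. In both models, neuron $i$ has pre-activation

$$Hw_i(t)+\langle w_i,n\rangle+(b_1)_i .$$

A bucket term is computed exactly by one neuron with $w=\mathbf 1_E$ and bias $-H$.

For a gated term, put

$$M=2(L\|f\|_\infty+|f_0|)+2,\qquad y=\langle f,n\rangle+f_0,\qquad \zeta=M\big(\theta(t)+\tfrac12-\langle\varphi,n\rangle\big).$$

Since $|\zeta|\ge M/2>|y|$, we have

$$\mathrm{ReLU}(\zeta+y)-\mathrm{ReLU}(\zeta)=y\cdot\mathbf 1\big[\langle\varphi,n\rangle\le\theta(t)\big].$$

Each of the two arguments has the form $u(t)+\langle v,n\rangle$, where $v$ vanishes outside $E$ and $v\le-1$ on $E$. Give it a neuron with zero bias and

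$$w(s)=\begin{cases}v(s)&s\in E,\\ u(s)/H&s\notin E.\end{cases}$$

Let $U$ be the largest $\|u\|_\infty$ that occurs, and fix $H=8pL(U+1)$. If $t\notin E$, the pre-activation differs from $u(t)+\langle v,n\rangle$ by at most $LU/H\le1/(8p)$. If $t\in E$, it is at most $-H+LU/H<0$, so the neuron outputs zero, as required.

ReLU is $1$-Lipschitz. Hence a linear combination $\gamma$ of the hidden neurons satisfies $|\gamma-\nu|\le1/8$. Let the logit of the count $c$ be $c\gamma-c^2/2$. When $|\gamma-n_t|\le3/8$, this is uniquely maximized at $c=n_t$. ∎

### A.3 Reading a count exactly from an uncrowded bucket

Call $E$ *crowded* if more than $r$ distinct tokens of $E$ occur in the sequence.

**Lemma A.2 (Reader).** *Let $E\subseteq\mathcal T$. Assign a target $s(t)\in E$ to some of the queries $t\notin E$. There is a sum $R(t,n)$ of $V$ gated terms on $E$ that vanishes for queries without a target. For the other queries,*

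1. *$R(t,n)=n_{s(t)}$ if $E$ is not crowded;*
2. *$|R(t,n)-n_{s(t)}|\le2V^2\,n(E)$ in all cases.*

*Proof.* For $z\in\{0,1\}^b$, let $\rho_z(y)$ be the integer with binary expansion $y\oplus z$, the first coordinate being the most significant. Fix the counts and a target $s$, and define

$$P(z)=\mathbf 1\big[\rho_z(y)\ge\rho_z(s)\text{ for every occurring }y\in E\big].$$

*Each value of $P$ is a threshold test.* Let $\varphi_z(y)=(L+1)^{2^b-\rho_z(y)}$ on $E$, and zero elsewhere. If $P(z)=1$, then $\langle\varphi_z,n\rangle\le L\varphi_z(s)$. If $P(z)=0$, one occurring token already contributes at least $(L+1)\varphi_z(s)$. So

$$P(z)=\mathbf 1\big[\langle\varphi_z,n\rangle\le L\varphi_z(s)\big].\tag{1}$$

*The function $P$ isolates the target.* For $y\ne s$, let $j(y)$ be the first coordinate in which $y$ and $s$ differ. Then $\rho_z(y)>\rho_z(s)$ exactly when $z_{j(y)}=s_{j(y)}$. Let $J$ be the set of values $j(y)$ over the occurring $y\in E\setminus\{s\}$. We obtain

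$$P(z)=\prod_{j\in J}\mathbf 1[z_j=s_j].$$

In particular $P(s)=1$, and $P(y)=0$ for every other occurring $y\in E$. Therefore

$$n_s=\sum_{y\in E}n_yP(y).\tag{2}$$

*Few values determine $P$.* If $E$ is not crowded, then $|J|\le r$, so $P$ is a multilinear polynomial of degree at most $r$. Write $|z|$ for the Hamming weight and $\le$ for the coordinatewise order. By Möbius inversion, the monomial indexed by $z'$ has coefficient $\sum_{z\le z'}(-1)^{|z'|-|z|}P(z)$. Thus

$$P(y)=\sum_{|z|\le r}f_z(y)P(z),\qquad f_z(y)=\sum_{\substack{z\le z'\le y\\|z'|\le r}}(-1)^{|z'|-|z|}.\tag{3}$$

The integers $f_z(y)$ depend neither on the target nor on the counts, and $|f_z(y)|\le V$.

Set $f_z=0$ outside $E$ and define

$$R(t,n)=\mathbf 1[t\notin E]\sum_{|z|\le r}\mathbf 1\big[\langle\varphi_z,n\rangle\le\theta_z(t)\big]\,\langle f_z,n\rangle .$$

Here $\theta_z(t)=L\varphi_z(s(t))$ if $t$ has a target, and $\theta_z(t)=-1$ otherwise. Claim 1 follows from (1)–(3). Claim 2 follows from $|R|\le V^2n(E)$ and $n_{s(t)}\le n(E)$. ∎

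### A.4 The hash functions

Let $m\ge1$ and $k$ be integers, and put

$$B=\lceil mT/L\rceil,\qquad B'=\lceil L(2T)^{1/r}\rceil .$$

Consider maps $h_1,\dots,h_m:\mathcal T\to[B]$ and $g_1,\dots,g_{2k}:\mathcal T\to[B']$. We call their fibres *$h$-buckets* and *$g$-buckets*, treating fibres of different maps as different buckets. Let $\kappa(t,s)=|\{i:h_i(s)=h_i(t)\}|$.

**Lemma A.3.** *Let $T$ be sufficiently large, $16\le L\le T$ and $\tau\le k\le T$. The maps can be chosen so that:*

1. *$\kappa(t,s)\le\tau$ for all $s\ne t$.*
2. *For every $t$, each $g$-bucket contains at most $\tau$ tokens $s\ne t$ with $\kappa(t,s)>0$.*
3. *For all $s\ne t$, at least $k$ of the $g$-buckets contain $s$ but not $t$.*
4. *For every $S\subseteq\mathcal T$ with $|S|\le L$,*
$$\sum_{\substack{g\text{-buckets }E\\|E\cap S|>r}}|E\cap S|\ \le\ 2(r+1)\tau|S| .$$

*Proof.* Choose all values of all maps independently and uniformly. If independent events have probabilities summing to at most one, then the probability that at least $\tau$ of them occur is at most $1/\tau!\le2^{-\tau}\le T^{-6}$.

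For item 1, the $m$ events $h_i(s)=h_i(t)$ have total probability $m/B\le1$. A union bound over pairs gives failure probability at most $T^{-4}$.

For item 2, fix $t$, a map $g_j$ and a value $\beta\in[B']$, and condition on $h_1(t),\dots,h_m(t)$. The events $\{\kappa(t,s)>0,\ g_j(s)=\beta\}$ are then independent over $s\ne t$. Their total probability is at most $Tm/(BB')\le1$. There are $T\cdot2kB'\le4T^4$ choices of $(t,j,\beta)$, so the failure probability is at most $4T^{-2}$.

For item 3, a given pair agrees under at least $k$ of the maps $g_j$ with probability at most $\binom{2k}k(B')^{-k}\le4^{-k}\le T^{-6}$. The failure probability is at most $T^{-4}$.

For item 4, fix $S$ with $|S|=K\ge1$. A *collision* is a pair $(j,Q)$ such that $Q\subseteq S$, $|Q|=r+1$ and $g_j$ is constant on $Q$. A bucket with $q>r$ elements of $S$ contains at least $q/(2(r+1))$ disjoint such sets. If item 4 fails for $S$, there are therefore $\tau K$ collisions in which sets belonging to the same map are disjoint.

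For any fixed family of pairs with this disjointness property, the collision events are independent. The collision probabilities of all pairs $(j,Q)$ sum to at most

$$2kK^{r+1}(B')^{-r}\le2kK(L/B')^r\le K .$$

Hence item 4 fails for $S$ with probability at most

$$\frac{K^{\tau K}}{(\tau K)!}\le(e/\tau)^{\tau K}\le T^{-6K}.$$

Summing over the at most $T^K$ sets of each size $K$ gives at most $2T^{-5}$. The four failure probabilities sum to less than one. ∎

### A.5 (`lin`, `lin+sftm`; $\lambda$-balanced sequences)

*Proof of Theorem 4.2.* Set

$$r=\big\lceil\sqrt{\log_2T}\,\big\rceil,\qquad k=\big\lceil(\lambda^2T)^{1/3}\big\rceil,\qquad m=\left\lceil\frac{16(r+1)\tau^3V^2\lambda L}{k}\right\rceil .$$

We have $T^{1/3}\le k\le T$ and $L\ge T^{1/3}$, so Lemma A.3 applies for large $T$. Fix the maps that it provides.

*Targets.* Attach $\tau^2$ readers to each $g$-bucket. Consider a query $t$. For each $s\ne t$ with $\kappa(t,s)>0$, choose $k$ of the $g$-buckets that contain $s$ but not $t$, using item 3. In each of them, give $\kappa(t,s)$ readers the target $s$ for this query. By items 1 and 2, no bucket needs more than $\tau^2$ readers, so each reader receives at most one target per query.

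*Estimate.* Define

$$\nu(t,n)=\frac1m\sum_{h\text{-buckets }E}\mathbf 1[t\in E]\,n(E)\ -\ \frac1{mk}\sum_{\text{readers }R}R(t,n).$$

The first part equals $n_t+\frac1m\sum_{s\ne t}\kappa(t,s)n_s$. If every reader with a target returned the count of that target, the second part would cancel this sum exactly. Lemma A.2 therefore gives

$$|\nu(t,n)-n_t|\le\frac{2V^2\tau^2}{mk}\sum_{\text{crowded }g\text{-buckets }E}n(E).$$

Let $S$ be the set of tokens in a $\lambda$-balanced sequence. By item 4, the last sum is at most

$$\max_sn_s\cdot2(r+1)\tau|S|\ \le\ 2(r+1)\tau\lambda L .$$

The choice of $m$ gives $|\nu(t,n)-n_t|\le1/4$. Lemma A.1 now yields a model that is correct at every position of every $\lambda$-balanced sequence.

*Size.* There are $mB$ bucket terms and $2kB'\tau^2V$ gated terms. Each of $r$, $\tau$, $V$ and $(2T)^{1/r}$ is $T^{o(1)}$. Also $\lambda L\ge(\lambda^2T)^{1/3}\ge k/2$, so $m\le T^{o(1)}\lambda L/k$. Thus

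$$d=p=mB+4kB'\tau^2V\le T^{o(1)}\left(\frac{\lambda^2LT}{k^2}+kL\right)\le\lambda^{2/3}LT^{1/3+o(1)}.\qquad∎$$

### A.6 (`lin`; bounded counts and logarithmic precision)

*Proof of Proposition 4.3.* Use the construction of A.5 with $\lambda=C$ and the constant $r=\lceil2/\varepsilon\rceil$. We replace only the reader. An uncrowded bucket now has $n(E)\le rC$.

For a target $s$, define $j(y)$ as in Lemma A.2, and put $j(s)=b+1$. The *profile* of $E$ is the vector whose $j$-th entry is the total count of the tokens $y\in E$ with $j(y)=j$. Its last entry is $n_s$. We test separately for each possible profile.

Fix $q\in\mathbb Z_{\ge0}^{b+1}$ with $\sum_jq_j\le rC$. Let $J=\{j\le b:q_j>0\}$, and fix $\sigma\in\{0,1\}^J$. For $j\in J$, let $E_j$ consist of the tokens of $E$ whose restriction to $J$ first differs from $\sigma$ at $j$. Let $E_{b+1}$ contain the remaining tokens of $E$. These sets partition $E$ and do not depend on $s$. Let $\pi_j(y)$ be the integer given by the first $j-1$ bits of $y$.

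Suppose $s|_J=\sigma$. The profile equals $q$ exactly when, for every $j\in J\cup\{b+1\}$, we have $n(E_j)=q_j$ and all occurring $y\in E_j$ satisfy $\pi_j(y)=\pi_j(s)$. Equivalently, with $0^0=1$,

$$\sum_{y\in E_j}n_y\,\pi_j(y)^i=q_j\,\pi_j(s)^i\qquad\big(j\in J\cup\{b+1\},\ i=0,1,2\big),$$

because these equations force $\sum_{y\in E_j}n_y(\pi_j(y)-\pi_j(s))^2=0$.

There are at most $3(rC+1)$ equations. For large $T$, both sides are nonnegative integers below $4T^3$. Using them as digits in base $4T^3$ combines them into one equation $\langle\varphi,n\rangle=\vartheta(s)$. The function $\varphi$ does not depend on $s$ and vanishes outside $E$. It is at least one on $E$, because of the equations with $i=0$.

The function $q_{b+1}\mathbf 1[\langle\varphi,n\rangle=\vartheta(s)]$ is the difference of two gated terms, with thresholds $\vartheta(s)$ and $\vartheta(s)-1$. Switch both off for queries that have no target or whose target has $s|_J\ne\sigma$.

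Summing over $(q,\sigma)$ gives a reader with at most $2\,(2(b+2))^{rC}$ gated terms. It returns $n_s$ if $n(E)\le rC$, and zero otherwise. So it satisfies both claims of Lemma A.2 on the sequences considered, and the correctness proof of A.5 applies unchanged.

The size is at most $LT^{1/3+1/r}(\log T)^{O(1)}\le LT^{1/3+\varepsilon}$. All integers in the gated terms are $T^{O(rC)}$. Hence the weights in Lemma A.1 are rationals whose numerators and denominators are $T^{O(rC)}$. ∎

## B Lower Bounds for Linear Mixing

Throughout, $F$ is the logit of count $2$ minus the logit of count $1$, at position $1$. Correctness requires $F<0$ when the query occurs once and $F>0$ when it occurs twice.

### B.1 Query-gated models

Suppose a real $T\times T$ matrix $N$ has unit diagonal and off-diagonal entries of modulus at most $1/q$. Since $|\operatorname{tr}N|$ is at most the sum of the singular values, Cauchy–Schwarz gives

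$$\operatorname{rank}N\ge\frac{(\operatorname{tr}N)^2}{\sum_{t,s}N_{ts}^2}\ge\mathcal W(T,q).\tag{4}$$

For a query-gated model, let $D_t$ be the diagonal $0/1$ matrix of the neurons active at position $1$ for the query $t$. Let $c$ be the second column of $W_2$ minus the first. On the sequences considered,

$$F=\beta_t+\sum_{j\ge2}A_{1j}M_{t,x_j},\qquad M_{ts}=e_sW_1D_tc ,$$

where $\beta_t$ depends only on $t$. The matrix $M$ has rank at most $\min(d,p)$. Rescaling its rows and adding a constant to each row raises the rank by at most one.

*Proof of Proposition 4.1(a).* Put

$$\sigma=\sum_{j\ge2}A_{1j},\qquad\Delta_{ts}=M_{tt}-M_{ts},\qquad\eta_t=\beta_t+\sigma M_{tt}.$$

For $s\ne t$, consider the sequence $(t,s,\dots,s)$, and the same sequence with position $j\ge2$ changed to $t$. Correctness gives

$$(\sigma-A_{1j})\Delta_{ts}<\eta_t<\sigma\Delta_{ts}.$$

So $A_{1j}\Delta_{ts}>0$ for all $j\ge2$ and $s\ne t$. After negating $M$ and these $A_{1j}$ if necessary, both factors are always positive.

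Choose $j$ with $A_{1j}\le\sigma/(L-1)$. It follows that $\eta_t>0$ and

$$1<\frac{\sigma\Delta_{ts}}{\eta_t}<\frac{L-1}{L-2}.$$

The matrix

$$N_{ts}=1-\frac{2L-4}{2L-3}\cdot\frac{\sigma\Delta_{ts}}{\eta_t}$$

has unit diagonal, off-diagonal entries of modulus below $1/(2L-3)$, and rank at most $\min(d,p)+1$. Apply (4). ∎

*Proof of Proposition 4.1(b).* Absorb the common value of the $A_{1j}$ into $M$. For all $S,S'\subseteq\mathcal T\setminus\{t\}$ with $|S|=L-1$ and $|S'|=L-2$, correctness gives

$$M_{tt}>\sum_{s\in S}M_{ts}-\sum_{s\in S'}M_{ts}.$$

This inequality is unchanged when a constant is added to row $t$. Shift each row so that its off-diagonal entries have median zero. Since $T\ge2L$, at least $L$ of them are nonnegative and at least $L$ are nonpositive.

Take $S$ to index the largest entries and $S'$ the smallest. Then $M_{tt}$ exceeds the sum of the $q=L-2$ largest off-diagonal moduli in its row. Rescale the rows so that $M_{tt}=1$, and let $\delta_t$ be the $q$-th largest of these moduli.

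Write $M=I+G+Y$, where $Y$ has zero diagonal and is obtained by clipping the off-diagonal entries of row $t$ to $[-\delta_t,\delta_t]$. Then

$$\sum_s|G_{ts}|<1-q\delta_t\le1 .$$

Hence $I+G$ is invertible, and $M=(I+G)(I+X)$ with $X=Y-GX$. Let $\xi$ be the largest modulus of an entry of $X$, attained in row $t$. Then $\xi\le\delta_t+\xi\sum_s|G_{ts}|$, which gives $\xi\le1/q$.

Dividing each row of $I+X$ by its diagonal entry leaves off-diagonal moduli at most $1/(q-1)=1/(L-3)$. This matrix has rank at most $\min(d,p)+1$. Apply (4). ∎

### B.2 Arbitrary models

*Proof of Proposition 4.4.* For each set $S$ of $L-1$ tokens, list its elements at positions $2,\dots,L$ in a fixed order. Let $v_S=\sum_{j\ge2}A_{1j}e_{x_j}W_1\in\mathbb R^p$. With the query $t$ at position $1$, we have $F=F_t(v_S)$, where

$$F_t(v)=c_0+\sum_{i=1}^pc_i\,\mathrm{ReLU}\big(u_i(t)+v_i\big)$$

for suitable numbers $c_i$ and $u_i(t)$. Correctness means that $F_t(v_S)>0$ for $t\in S$ and $F_t(v_S)<0$ otherwise. So the family $(F_t)_{t\in\mathcal T}$ realizes at least $\binom T{L-1}$ strict sign patterns.

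The breakpoints $v_i=-u_i(t)$ divide $\mathbb R^p$ into at most $(T+1)^p$ boxes. On each box all $F_t$ are affine, and they realize at most $\sum_{i\le p}\binom Ti\le(T+1)^p$ strict sign patterns. Therefore

$$\left(\frac T{L-1}\right)^{L-1}\le\binom T{L-1}\le(T+1)^{2p}.$$

Taking logarithms proves the claim. ∎
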